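\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the moment expansions for powered normal extremes, with corrected coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}~~We give a short proof of the theorem of Li and Peng on the positive integer moments of powered normal extremes, for each fixed power index $t>0$ and with Hall's normalizing constants. The normalized extreme is expanded in terms of an exactly Gumbel random variable, and no density estimate is needed. Both formulas in the arXiv version of the theorem are incorrect as printed. We prove the corrected formulas, to the same order and with a rate for the remainder.
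\end{quote}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent standard normal random variables, with distribution function $\Phi$ and density $\phi$, and put $M_n=\max(X_1,\dots,X_n)$. Define $b_n>0$ by
\begin{equation}\label{bn}
2\pi b_n^2\exp(b_n^2)=n^2,
\end{equation}
so that $n\phi(b_n)=b_n$ and $b_n^2\sim2\log n$. For a power index $t>0$, set
\begin{equation}\label{cd}
c_n=tb_n^{t-2}-2b_n^{-2}\mathbb{I}\{t=2\},\qquad
d_n=b_n^t-2b_n^{-2}\mathbb{I}\{t=2\}.
\end{equation}
According to Hall (1980), the law of $(|M_n|^t-d_n)/c_n$ approaches the Gumbel law $\Lambda(x)=\exp(-e^{-x})$, with an error of order $1/\log^2n$ if $t=2$ and $1/\log n$ otherwise. Zhou and Ling (2016) computed a further term of the distribution function and obtained the matching expansion of the density.

For moments of extremes, the basic convergence theorem is due to Pickands (1968), and expansions in the normal case are due to Nair (1981). Li and Peng (2016) treated all $t>0$ by integrating the density expansion of Zhou and Ling. To justify the integration they use five lemmas, further estimates from Hall (1980), a division of the real line into five ranges, and dominated convergence. They write out the case $t\ne2$ only. More recently, Lei et al.\ (2025) expanded the mean of the normalized maximum, also by splitting a density integral.

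Our aim is a simpler proof of the theorem of Li and Peng. Since $\Phi^n(M_n)$ is uniform on $(0,1)$, the random variable
\begin{equation}\label{G}
G=-\log\bigl(-n\log\Phi(M_n)\bigr)
\end{equation}
has law $\Lambda$ for every $n$. We expand the normalized powered extreme itself as a function of $G$. Outside one rare event the remainder is bounded by a power of $b_n^{-2}$ times a polynomial in $|G|$, so its integrability is automatic. The coefficients are polynomials in $G$, so they give Gumbel moments directly. One calculation settles $t=2$, and the binomial series then gives every other $t$. The only asymptotic input is the classical expansion of the normal tail.

Computing moments of extremes by a probability transform is an old idea. Cram\'er (1946, Section 28.6) used the variable $n(1-\Phi(M_n))$ in this way, and Withers and Nadarajah (2011, 2017) derived moment expansions from quantile expansions. Monotone transforms of $M_n^2$ were used by Zhu and Xiao to speed up convergence in distribution. What we add is a brief treatment of the remainder under the normalization \eqref{cd}, and the correct coefficients. The formulas printed by Li and Peng (2016) are false as they stand (Remark \ref{rem:false}), so we prove their theorem in corrected form, for the same $t$, the same moments and the same order of expansion. Our comparisons concern the arXiv text; we have not consulted the journal version, Li and Peng (2018).

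The theorem and the corrections are stated in Section \ref{sec2}. Section \ref{sec3} contains the whole proof.

\section{Main results}\label{sec2}

For a positive integer $r$, and with $c_n,d_n$ as in \eqref{cd}, write
\[
m_{r,t}(n)=\E\left(\frac{|M_n|^t-d_n}{c_n}\right)^r,\qquad
m_r=\int_{-\infty}^{\infty}x^r\,d\Lambda(x).
\]
We use the conventions $m_0=1$ and $m_{-1}=0$.

\begin{theorem}\label{thm}
Fix a positive integer $r$ and a power index $t>0$, and let $n\to\infty$.
\begin{itemize}
\item[(1).] If $t\ne2$, then
\begin{align}
&b_n^2\left[b_n^2\bigl(m_{r,t}(n)-m_r\bigr)+r\left(m_{r-1}+m_r-\frac{t-2}{2}m_{r+1}\right)\right]\notag\\
&\quad=r\biggl[\frac{r-1}{2}m_{r-2}+\frac{2r+5}{2}m_{r-1}
+\left(2+\frac{(r+1)(3-t)}{2}\right)m_r\notag\\
&\qquad\qquad+\left(1-\frac{(r+1)(t-2)}{2}\right)m_{r+1}\notag\\
&\qquad\qquad+\left(\frac{(t-2)(t-4)}{6}+\frac{(r-1)(t-2)^2}{8}\right)m_{r+2}\biggr]+O(b_n^{-2}).\label{main1}
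\end{align}
\item[(2).] If $t=2$, then
\begin{align}
&b_n^2\left[b_n^4\bigl(m_{r,2}(n)-m_r\bigr)-r\left(\frac72m_{r-1}+3m_r+m_{r+1}\right)\right]\notag\\
&\quad=-r\left(\frac{43}{3}m_{r-1}+14m_r+6m_{r+1}+\frac43m_{r+2}\right)+O(b_n^{-2}).\label{main2}
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}
In particular, $m_{r,t}(n)-m_r$ is $O(1/\log n)$ for $t\neq2$ and $O(1/\log^2n)$ for $t=2$. In both cases, subtracting the first correction improves the bound by a factor $1/\log n$. These conclusions of Li and Peng are unaffected by the corrections.
\end{remark}

\begin{remark}\label{rem:false}
Theorem \ref{thm} differs from Theorem 2.1 of Li and Peng (2016) as follows. The cumulants of $\Lambda$ are Euler's constant and $(k-1)!\,\zeta(k)$, $k\ge2$. Hence $m_k>0$ for all $k\ge0$, and
\[
(m_1,\dots,m_5)\approx(0.57722,\ 1.97811,\ 5.44487,\ 23.56147,\ 117.83941).
\]

For $t=2$, they have $+r(\cdots)$ where the left side of \eqref{main2} has $-r(\cdots)$. By \eqref{main2}, their expression tends to $+\infty$ for every $r$. Their right side also contains the extra terms
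\begin{equation}\label{extra}
\tfrac13m_r+2m_{r+1}+2m_{r+2}+\tfrac43m_{r+3}.
\end{equation}

For $t\ne2$, their left side is that of \eqref{main1}, but their formula for the limit is different. At $r=t=1$ it gives
\[
\tfrac52+\tfrac32m_1+m_2-m_3+\tfrac54m_4-\tfrac18m_5\approx14.62,
\]
whereas the limit is $\frac72+4m_1+2m_2+\frac12m_3\approx12.49$. Remark \ref{rem:check} checks our coefficients independently against Zhou and Ling (2016).
\end{remark}

\section{Proofs}\label{sec3}

We use two lemmas. The first expands the powered extreme, and the second allows us to take expectations. With $G$ as in \eqref{G}, abbreviate
\[
b=b_n,\qquad \eps=b^{-2},\qquad M=M_n,\qquad Y_t=\frac{|M|^t-d_n}{c_n},\qquad A=\{|G|\le b\}.
\]
The symbol $O_*(\eps^k)$ denotes a quantity whose absolute value, on $A$ and for $n\ge n_0$, is at most $\eps^ks(|G|)$. Here the integer $n_0$ and the polynomial $s$ are nonrandom and depend only on $r$ and $t$. These symbols add and multiply like ordinary $O$-symbols. The coefficients will be given by the polynomials
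\begin{align*}
P(x)&=\tfrac{t-2}{2}x^2-x-1,
&Q(x)&=x^2+3x+\tfrac72,\\
S(x)&=\tfrac{(t-2)(t-4)}{6}x^3+(3-t)x^2+(5-t)x+\tfrac72,
&R(x)&=\tfrac43x^3+6x^2+14x+\tfrac{43}{3}.
\end{align*}
Of these, $P$, $Q$ and $R$ already occur in the distributional expansions of Hall (1980) and Zhou and Ling (2016). We derive all four directly.

\begin{lemma}\label{lem1}
We have
\begin{align}
Y_2&=G+\eps^2Q(G)-\eps^3R(G)+O_*(\eps^4),\label{Y2}\\
Y_t&=G+\eps P(G)+\eps^2S(G)+O_*(\eps^3),\qquad 0<t\ne2.\label{Yt}
\end{align}
\end{lemma}

\noindent\textbf{Proof.}
Repeated integration by parts gives the tail expansion
\[
1-\Phi(z)=\frac{\phi(z)}{z}\bigl(1-z^{-2}+3z^{-4}-15z^{-6}+O(z^{-8})\bigr),\qquad z\to\infty.
\]
It holds equally for $-\log\Phi(z)$, which differs from $1-\Phi(z)$ by $O((1-\Phi(z))^2)$. On $A$ we have $-\log\Phi(M)=e^{-G}/n\le e^b/n\to0$, so $M\to+\infty$ uniformly on $A$. Put $z=M$, take logarithms and use $n\phi(b)=b$. With $W=(M^2-b^2)/2$, we obtain, uniformly on $A$,
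\begin{equation}\label{key}
G=W+\log\frac Mb+M^{-2}-\frac52M^{-4}+\frac{37}{3}M^{-6}+O(M^{-8}).
\end{equation}

The terms $W$ and $\log(M/b)$ have the same sign, and the other terms on the right tend to zero. Therefore, on $A$ and for large $n$,
\begin{equation}\label{apriori}
|W|\le|G|+1.
\end{equation}
This inequality controls all the remainders below. Indeed, $M^2=b^2(1+u)$ with $u=2\eps W$, and \eqref{apriori} gives $u=O_*(\eps)$ and $|u|\le2(b+1)/b^2\le1/2$ for large $n$. So a Taylor remainder of order $k$ for $\log(1+u)$, or for a fixed power of $1+u$, is $O(|u|^k)=O_*(\eps^k)$. Also $M^{-8}\le16\eps^4$.

Write $V=Y_2$. By \eqref{cd}, $V=(W+\eps)/(1-\eps)=O_*(1)$, and hence $u=2\eps V-2\eps^2(V+1)$. Now $\log(M/b)=\frac12\log(1+u)$ and $M^{-2j}=\eps^j(1+u)^{-j}$, so the terms of \eqref{key} are
\begin{align*}
W&=V-\eps(V+1),\\
\log(M/b)&=\eps V-\eps^2(V^2+V+1)+\eps^3\bigl(\tfrac43V^3+2V^2+2V\bigr)+O_*(\eps^4),\\
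M^{-2}&=\eps-2\eps^2V+\eps^3(4V^2+2V+2)+O_*(\eps^4),\\
-\tfrac52M^{-4}+\tfrac{37}{3}M^{-6}&=-\tfrac52\eps^2+\eps^3\bigl(10V+\tfrac{37}{3}\bigr)+O_*(\eps^4).
\end{align*}
In the sum the terms of order $\eps$ cancel, leaving
\[
G=V-\eps^2Q(V)+\eps^3R(V)+O_*(\eps^4).
\]
In particular $V-G=O_*(\eps^2)$. Replacing $V$ by $G$ inside $Q$ and $R$ thus changes the right side by $O_*(\eps^4)$, which proves \eqref{Y2}.

For $t\ne2$, \eqref{cd} and the binomial series give, on $A$,
\[
Y_t=\frac{(1+2\eps W)^{t/2}-1}{t\eps}
=W+\frac{t-2}{2}\eps W^2+\frac{(t-2)(t-4)}{6}\eps^2W^3+O_*(\eps^3).
\]
By \eqref{Y2},
\[
W=V-\eps(V+1)=G-\eps(G+1)+\eps^2Q(G)+O_*(\eps^3).
\]
After substitution, the coefficient of $\eps$ in $Y_t$ is $P(G)$, and that of $\eps^2$ is
\[
Q(G)-(t-2)G(G+1)+\tfrac{(t-2)(t-4)}{6}G^3=S(G).
\]
This proves \eqref{Yt}. \qed

\begin{lemma}\label{lem2}
Suppose that $Y_t^r=T(\eps,G)+O_*(\eps^k)$, where $k>0$ and the polynomial $T$ do not depend on $n$. Then $m_{r,t}(n)=\E\,T(\eps,G)+O(\eps^k)$.
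\end{lemma}

\noindent\textbf{Proof.}
Since $G$ has law $\Lambda$, its moments are finite and independent of $n$, and $\Prob(A^c)\le2e^{-b}$. For fixed $p>0$,
\[
\E|M|^p\le(2b)^p+n\,\E\bigl[|X_1|^p\,\mathbb{I}\{|X_1|>2b\}\bigr]
\le(2b)^p+ne^{-b^2}\,\E\bigl[|X_1|^pe^{X_1^2/4}\bigr]=O(b^p),
\]
because $ne^{-b^2}\to0$ by \eqref{bn}. As $d_n=O(b^t)$ and $1/c_n=O(b^{2-t})$, the difference $D=Y_t^r-T(\eps,G)$ satisfies $\E D^2=O(b^{4r})$. The hypothesis on $A$ and the Cauchy--Schwarz inequality on $A^c$ now give
\[
\E|D|\le\eps^k\,\E\,s(|G|)+\bigl(\E D^2\;\Prob(A^c)\bigr)^{1/2}
=O(\eps^k)+O\bigl(b^{2r}e^{-b/2}\bigr)=O(\eps^k),
\]
as required. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm}.}
Raise the expansions of Lemma \ref{lem1} to the power $r$ and apply Lemma \ref{lem2}. For $t=2$ we get
\begin{equation}\label{mom2}
m_{r,2}(n)=m_r+\eps^2r\,\E\bigl[G^{r-1}Q(G)\bigr]-\eps^3r\,\E\bigl[G^{r-1}R(G)\bigr]+O(\eps^4),
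\end{equation}
which is \eqref{main2}, since $\E G^j=m_j$. For $t\ne2$ we get
\begin{equation}\label{momt}
m_{r,t}(n)=m_r+\eps r\,\E\bigl[G^{r-1}P(G)\bigr]
+\eps^2\,\E\Bigl[rG^{r-1}S(G)+\tbinom r2G^{r-2}P(G)^2\Bigr]+O(\eps^3),
\end{equation}
where the term with $\binom r2$ is absent if $r=1$. Inserting $P$, $S$ and
\[
P(x)^2=1+2x+(3-t)x^2-(t-2)x^3+\tfrac{(t-2)^2}{4}x^4
\]
gives \eqref{main1}. \qed

\begin{remark}\label{rem:check}
The following check is not part of the proof. Let $\varpi$ and $\tau$ be the first and second density corrections in Theorem 2.2 of Zhou and Ling (2016). Differentiation, using $\Lambda''=(e^{-x}-1)\Lambda'$, shows that
\begin{align*}
\varpi\Lambda'&=-(P\Lambda')', & \tau\Lambda'&=-(S\Lambda')'+\tfrac12(P^2\Lambda')'' &&(t\ne2),\\
\varpi\Lambda'&=-(Q\Lambda')', & \tau\Lambda'&=(R\Lambda')' &&(t=2).
\end{align*}
Integration by parts then identifies the two correction coefficients in each of \eqref{mom2} and \eqref{momt} with $\int x^r\varpi\,d\Lambda$ and $\int x^r\tau\,d\Lambda$. These are the integrals that appear in (3.7) and (3.10) of Li and Peng (2016). Thus Theorem \ref{thm} is the statement to which their argument leads when $\tau$ is taken from Zhou and Ling and the integrals are evaluated correctly. For $t=2$, their quotation of $\tau$ omits the summand $-(\frac13+2x+2x^2+\frac43x^3)$, which accounts exactly for \eqref{extra}.
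\end{remark}

\end{document}
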